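# A Short Proof of the Competitive Bound for Localized Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit networked online convex optimization, in which agents on a graph jointly minimize node costs and temporal and spatial interaction costs. Each agent sees only $k$ steps ahead and $r$ hops away. Lin, Gan, Qu, Kanoria and Wierman showed that Localized Predictive Control (LPC) has competitive ratio $1+\tilde O(\rho_T^k)+\tilde O(\rho_S^r)$. We give a short, self-contained proof of their theorem and of the perturbation bounds behind it. The perturbation bounds come from one weighted sum of first-order optimality conditions, and the competitive ratio comes from telescoping the cost. The argument needs fewer assumptions and yields the stronger bound $1+\tilde O(\rho_T^{2k-2})+\tilde O(\rho_S^{2r})$.

## 1. Introduction

Agents in a large network rarely see the whole problem they are solving. A natural policy is for each agent to optimize over the part of space and time that it can see, and to play its own first action. Lin, Gan, Qu, Kanoria and Wierman [L22] introduced this policy as Localized Predictive Control. Their main result (Theorem 3.4 of [L22]) says that its cost approaches the offline optimum exponentially fast in the prediction horizon and the communication radius.

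Their proof has three layers.

*First,* it differentiates the solution of the local problem and bounds blocks of the inverse Hessian. This uses decay estimates for inverses of banded matrices, followed by either two regroupings of the variables or a matrix power series.

*Second,* it handles constraints by adding logarithmic barriers and passing to a limit.

*Third,* it bounds the error of each step, propagates the errors with a global perturbation bound from Lin et al. (2021), and converts distance into cost with a smoothness inequality.

This suggests a question: *can the theorem be read off from the first-order optimality conditions?*

**Contributions.** We show that it can, using two observations.

1. Subtract the optimality conditions of two solutions. Weight the resulting inequality at site $i$ by $w_i^2$, weight the co-coercivity inequality of edge $ij$ by $w_iw_j$, and complete squares (Lemma A.1). One choice of weights gives the local perturbation bound, with separate temporal and spatial rates. Another gives the global bound. Constraints need no additional argument.

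2. Each action of LPC satisfies the optimality condition of the agent's own plan. This cancels the first-order term in the cost of that action, even when constraints are active. The excess cost therefore telescopes into a sum of squared errors, and the errors need not be propagated.

The proofs are in Appendices A and B, and use only textbook facts about convex functions. They double the exponents in the competitive ratio. They also dispense with second derivatives, smoothness of the node costs, and regularity of the constraints.

**Related Work.** Three lines of work are relevant.

*Predictive Control in Networks.* The model, the algorithm and the form of the local perturbation bound are due to [L22]. So is the comparison of each plan with a clairvoyant continuation: Step 2 of Appendix B is a shortened form of their Lemma C.7, and Step 3 ends with an absorption argument like theirs. We know of no other proof of their theorem. Xu, Kar and Qu (2023) study truncated predictive control of networked dynamics. Bhuyan, Mukherjee and Wierman (2024) analyze a different algorithm that uses no predictions.

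*Decay of Perturbations.* The bounds of Lin et al. (2021), Shin, Anitescu and Zavala (2022) and [L22] rest on inverses of banded matrices, in the tradition of Demko, Moss and Smith (1984). Exponential weights are a classical alternative (Combes and Thomas, 1973; Agmon, 1982). They were used in optimal control by Grüne, Schaller and Schiela (2020) and by Göttlich, Schaller and Worthmann (2025). Grüne and Sperl (2026) give a different matrix-free argument, for perturbations of the zero solution. Lemma A.1 is a version of the weighted method for constrained convex problems, in which co-coercivity preserves the rates of the matrix method.

*From Errors to Cost.* Our telescoping is that of the performance difference lemma (Kakade and Langford, 2002). Regret that is quadratic in the truncation error is known for unconstrained linear-quadratic control (Yu et al., 2020; Zhang, Li and Li, 2021). For general costs, both [L22] and Lin, Hu, Qu, Li and Wierman (2022) retain a first-order term.

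**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph with distance $d_{\mathcal G}$ and maximum degree $\Delta\ge1$. The ball and sphere of radius $r$ around $v$ are $N_v^r$ and $\partial N_v^r$, and $h(r):=\max_v|\partial N_v^r|$. All vector norms are Euclidean. Numbered references to [L22] follow its July 2022 arXiv version.

## 2. Problem Setting

An initial action $x_0$ is given. At each time $t=1,\dots,H$, agent $v$ chooses $x_t^v\in D_t^v\subseteq\mathbb R^n$. There are three kinds of cost:

- a **node cost** $f_t^v(x_t^v)$ for each agent;
- a **temporal interaction cost** $c_t^v(x_t^v,x_{t-1}^v)$ for each agent;
- a **spatial interaction cost** $s_t^e(x_t^v,x_t^u)$ for each edge $e=(v,u)$.

The following assumption is weaker than Assumption 2.1 of [L22].

**Assumption 2.1.** *All costs are nonnegative, convex and differentiable on the whole space. For positive constants $\mu,\ell_T,\ell_S$, each $f_t^v$ is $\mu$-strongly convex, each $c_t^v$ is $\ell_T$-smooth, and each $s_t^e$ is $\ell_S$-smooth. Each $D_t^v$ is nonempty, closed and convex.*

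As in [L22], times $H<t\le H+k$ carry the node cost $\frac\mu2\|\cdot\|^2$, zero interaction costs and no constraints. Trajectories are extended by zero there.

It is convenient to treat time and space alike. A *site* is a pair $i=(t,v)$. We write $i\sim j$ when an interaction cost joins two sites, and we denote that cost by $c_{ij}$ and its smoothness constant by $\ell_{ij}\in\{\ell_T,\ell_S\}$. A site has at most two temporal neighbors and at most $\Delta$ spatial neighbors.

A *configuration* $z$ assigns a vector $z_i$ to every site, and $z_t$ denotes its slice at time $t$. Its total cost is
$$J(z):=\sum_{i=(t,v),\ t\ge1} f_i(z_i)+\sum_{\{i,j\}:\ i\sim j}c_{ij}(z_i,z_j).$$
Let $x^*$ minimize $J$ among feasible configurations that start at $x_0$. The *competitive ratio* of an algorithm with trajectory $x$ is the supremum of $J(x)/J(x^*)$ over instances. We also put $\theta_i:=\arg\min_{D_i}f_i$ at positive times, and $\theta_0:=x_0$.

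Let $I$ be a set of sites with positive times. We call $z$ *optimal on $I$* if $(z_i)_{i\in I}$ minimizes $J$ over $\prod_{i\in I}D_i$ with the other coordinates fixed. Since the constraint set is a product, this is equivalent to
$$z_i\in D_i\quad\text{and}\quad\langle\nabla_iJ(z),\,a-z_i\rangle\ge0\qquad\text{for all } i\in I,\ a\in D_i.\tag{1}$$
In particular, optimality passes to subsets of $I$.

We use the standard co-coercivity inequality (Nesterov, 2004, Theorem 2.1.5): a convex $\ell$-smooth function $c$ on $\mathbb R^m$ satisfies
$$\ell^{-1}\|\nabla c(a)-\nabla c(a')\|^2\le\langle\nabla c(a)-\nabla c(a'),\,a-a'\rangle.\tag{2}$$
It implies that $\nabla c$ is $\ell$-Lipschitz.

### 2.1. Information Availability Model

At site $i=(t,v)$, the agent knows the actions taken in $N_v^r$ at time $t-1$. It also knows the costs and constraints in the window $W_i$, whose interior and boundary are $I_i$ and $B_i$:
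$$W_i:=\{t,\dots,t+k-1\}\times N_v^r,\qquad I_i:=\{t,\dots,t+k-2\}\times N_v^{r-1},\qquad B_i:=W_i\setminus I_i.$$
We take $k\ge2$ and $r\ge1$, so that $i\in I_i$, as the definition of LPC requires. Every neighbor of a site in $I_i$ lies in $W_i$ or in $\{t-1\}\times N_v^{r-1}$.

## 3. Algorithm and Main Results

We recall LPC in Section 3.1, state the perturbation bounds in Section 3.2, and state the competitive bound in Section 3.3. Section 3.4 compares it with the known lower bound.

### 3.1. Localized Predictive Control (LPC)

**Algorithm 1** (LPC at site $i=(t,v)$, from [L22]).

1. Form the *plan* $p^i$. This is the configuration that equals $x$ before time $t$, equals $\theta$ at all remaining sites outside $I_i$, and is optimal on $I_i$.
2. Play $x_i:=p^i_i$.

The plan exists and is unique by strong convexity. Its values on $I_i$ depend only on the terms of $J$ that involve $I_i$, so the agent can compute them.

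### 3.2. Perturbation Analysis

Given rates $\rho_T\in(0,1)$ and $\rho_S\in(0,1]$, write
$$\rho\big((t,v),(\tau,u)\big):=\rho_T^{|t-\tau|}\rho_S^{d_{\mathcal G}(v,u)},\qquad K:=\frac1\mu\Big(\frac{\ell_T}{\rho_T}+\frac{2\Delta\ell_S}{\rho_S}\Big).$$

**Definition 3.1.** *The **local perturbation bound** holds with constants $C_1\ge1$, $\rho_T$, $\rho_S$ if the following is true for every $i=(t,v)$. Whenever $z$ and $z'$ are optimal on $I_i$ and agree at time $t-1$,*
$$\|z_q-z'_q\|\le C_1\sum_{j\in B_i}\rho(q,j)\,\|z_j-z'_j\|\qquad\text{for all }q\in I_i.\tag{3}$$

This is Definition 3.1 of [L22], restricted to equal initial data. The normalization $C_1\ge1$ makes (3) hold trivially for $q\in B_i$ as well.

The attainable rates are governed by the function
$$\phi(s):=\frac{(1-s)^2}{4s},\qquad\text{which satisfies}\quad\phi(1/s)=\phi(s),\quad\phi(1)=0.$$
The two basic constants of [L22] are
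$$\rho_G:=\frac{\sqrt{1+2\ell_T/\mu}-1}{\sqrt{1+2\ell_T/\mu}+1},\qquad\gamma_S:=\frac{\sqrt{1+\Delta\ell_S/\mu}-1}{\sqrt{1+\Delta\ell_S/\mu}+1}.$$
Since $\phi\big(\frac{s-1}{s+1}\big)=\frac1{s^2-1}$, they solve
$$2\ell_T\,\phi(\rho_G)=\mu=\Delta\ell_S\,\phi(\gamma_S).\tag{4}$$
Combining (4) with $1/s\le4\phi(s)+2$ gives
$$K\le K_0:=10+\frac{2\ell_T+4\Delta\ell_S}{\mu}\qquad\text{whenever }\rho_T\ge\rho_G,\ \rho_S\ge\gamma_S.\tag{5}$$

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(a) If $2\ell_T\phi(\rho_T)+\Delta\ell_S\phi(\rho_S)\le(1-\sigma)\mu$ for some $\sigma>0$, then the local perturbation bound holds with $C_1=\max\{1,\sqrt{K/(4\sigma)}\}$.*

*(b) If $z$ and $z'$ are optimal on the set of all sites with time at least $t$, then for all $\tau\ge t$,*
$$\|z_\tau-z'_\tau\|\le\frac{\rho_G^{\tau-t+1}}{1-\rho_G}\,\|z_{t-1}-z'_{t-1}\|.$$

The proof is in Appendix A. Because $\phi(s^2)=\phi(s)(1+s)^2/s\ge4\phi(s)$, equation (4) shows that the square roots of $\rho_G$ and $\gamma_S$ satisfy (a) with $\sigma=1/2$. These are exactly the rates in Theorem 3.2 of [L22].

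**Corollary 3.3.** *Under Assumption 2.1, the local perturbation bound holds with $\rho_T=\sqrt{\rho_G}$, $\rho_S=\sqrt{\gamma_S}$ and $C_1=\sqrt{K_0/2}$.*

Part (a) also gives the refined rates in Theorem 3.3 of [L22]; see Appendix C.1.

### 3.3. From Perturbations to Competitive Bounds

We can now state the main result, which is proved in Appendix B.

**Theorem 3.4.** *Let Assumption 2.1 and the local perturbation bound hold. Put $C_3(r):=\sum_{\gamma=0}^rh(\gamma)\rho_S^\gamma$ and*
$$\alpha:=\frac{C_1}{1-\rho_G}\Big(\frac{h(r)\rho_S^r}{1-\rho_T}+C_3(r)\rho_T^{k-1}\rho_G^k\Big),\qquad\beta:=C_1\Big(\frac{h(r)\rho_S^r}{1-\rho_T}+C_3(r)\rho_T^{k-1}\Big).$$
*If $8K\alpha^2\le1$, then the competitive ratio of LPC is at most $1+8K\beta^2$.*

In the notation of [L22], the hypothesis reads
$$O\big(h(r)^2\rho_S^{2r}+C_3(r)^2\rho_T^{2(k-1)}\rho_G^{2k}\big)\le\tfrac12.$$
This is their hypothesis, in the form made explicit in their Appendix E.3. The conclusion reads
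$$1+O\big(h(r)^2\rho_S^{2r}\big)+O\big(C_3(r)^2\rho_T^{2k-2}\big).$$
Since $2r\ge r$ and $2k-2\ge k$, it implies their bound
$$1+O\big(h(r)^2\rho_S^{r}\big)+O\big(C_3(r)^2\rho_T^{k}\big).$$

As in [L22], the hidden factors involve $C_1$, $(1-\rho_T)^{-1}$ and $(1-\rho_G)^{-1}$. The remaining factor $K$ is bounded by (5) for all the rates established there. Appendix C.2 covers any smaller rates that a special instance might admit.

With the constants of Corollary 3.3, no perturbation bound has to be assumed. All hidden factors are then polynomial in $\ell_T/\mu$ and $\Delta\ell_S/\mu$, because $(1-\rho_T)^{-1}\le2(1-\rho_G)^{-1}\le2+\ell_T/\mu$.

### 3.4. Relation to the Lower Bound

Theorem 3.2(a) allows any $\rho_T>\rho_G$ if $\rho_S$ is close enough to $1$. On graphs of polynomial growth, the temporal decay factor in our competitive bound can therefore be taken arbitrarily close to $\rho_G^2$.

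Our bound can be smaller than the lower bound printed as Theorem 3.6 of [L22]. Two details of their Appendix F account for this.

- The temporal example uses the cost $\frac{\ell_T}2(x_t-x_{t-1})^2$, which is $2\ell_T$-smooth in the pair of variables. After rescaling, its decay factor is exactly $\rho_G^2$.
- The spatial example bounds entries of an inverse matrix from below, whereas the excess cost involves their squares. The factor $\frac{\Delta\ell_S/\mu}{3+3\Delta\ell_S/\mu}$ should therefore be squared, up to a similar rescaling.

None of our proofs uses the lower bound.

## 4. Concluding Remarks

The guarantee for LPC follows from two uses of the optimality condition (1). Summed with weights, it gives the decay of perturbations. Applied to an agent's own plan, it shows that a small error has quadratically small cost. We have treated exact predictions only, and we do not know whether the factors $h(r)$ and $C_3(r)$ are necessary.

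## A. Perturbation Bounds

Both parts of Theorem 3.2 are cases of one inequality.

**Lemma A.1.** *Let $z,z'$ be optimal on $I$, and let $\delta:=z-z'$. For any positive weights $w$ on the sites in or adjacent to $I$,*
$$\sum_{i\in I}\Big(\mu-\sum_{j\sim i}\ell_{ij}\,\phi(w_i/w_j)\Big)w_i^2\|\delta_i\|^2\ \le\ \frac14\sum_{i\in I}\ \sum_{j\sim i,\ j\notin I}\ell_{ij}\,w_iw_j\|\delta_j\|^2.\tag{6}$$

*Proof.* For $i\sim j$, put $g_{ij}:=\nabla_ic_{ij}(z_i,z_j)-\nabla_ic_{ij}(z'_i,z'_j)$. For $i\in I$, apply (1) to $z$ with $a=z_i'$ and to $z'$ with $a=z_i$. Adding gives $\langle\nabla_iJ(z)-\nabla_iJ(z'),\delta_i\rangle\le0$. By strong convexity of $f_i$,
$$\mu\|\delta_i\|^2+\sum_{j\sim i}\langle g_{ij},\delta_i\rangle\le0.\tag{7}$$
For each edge $\{i,j\}$ that meets $I$, inequality (2) says
$$\ell_{ij}^{-1}\big(\|g_{ij}\|^2+\|g_{ji}\|^2\big)-\langle g_{ij},\delta_i\rangle-\langle g_{ji},\delta_j\rangle\le0.\tag{8}$$

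Multiply (7) by $w_i^2$ and (8) by $w_iw_j$, and add all these inequalities. Now complete the square in each vector $g$. For $i\in I$ and $j\sim i$, the terms containing $g_{ij}$ are
$$\frac{w_iw_j}{\ell_{ij}}\|g_{ij}\|^2+w_i(w_i-w_j)\langle g_{ij},\delta_i\rangle\ \ge\ -\ell_{ij}\frac{(w_i-w_j)^2}{4w_iw_j}\,w_i^2\|\delta_i\|^2.$$
The last fraction equals $\phi(w_i/w_j)$. If moreover $j\notin I$, the terms containing $g_{ji}$ are
$$\frac{w_iw_j}{\ell_{ij}}\|g_{ji}\|^2-w_iw_j\langle g_{ji},\delta_j\rangle\ \ge\ -\frac{\ell_{ij}}4\,w_iw_j\|\delta_j\|^2.$$
The only other terms are the $\mu w_i^2\|\delta_i\|^2$, so (6) follows. ∎

*Proof of Theorem 3.2(a).* Let $I$ and $B$ be the interior and boundary of the window. Fix $q\in I$ and take $w_j:=\rho(q,j)$. The ratio of weights is $\rho_T^{\pm1}$ across a temporal edge, and $\rho_S^{\pm1}$ or $1$ across a spatial edge. Hence every bracket in (6) is at least $\sigma\mu$.

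On the right of (6), only sites $j\in B$ contribute, because $\delta$ vanishes at time $t-1$. Each has at most one temporal neighbor and at most $\Delta$ spatial neighbors in $I$. Since $w_q=1$,
$$\sigma\mu\|\delta_q\|^2\le\frac14\Big(\frac{\ell_T}{\rho_T}+\frac{\Delta\ell_S}{\rho_S}\Big)\sum_{j\in B}w_j^2\|\delta_j\|^2\le\frac{K\mu}4\Big(\sum_{j\in B}w_j\|\delta_j\|\Big)^2.\qquad∎$$

*Proof of Theorem 3.2(b).* Let $I$ consist of all sites with time at least $t$, and take $w_{(s,u)}:=\rho_G^{\max\{\tau-s,\,0\}}$. By (4), the bracket in (6) equals $0$ before time $\tau$, equals $\mu/2$ at time $\tau$, and equals $\mu$ afterwards. Therefore
$$\frac\mu2\|\delta_\tau\|^2\le\frac{\ell_T}4\,\rho_G^{2(\tau-t)+1}\|\delta_{t-1}\|^2.$$
The claim follows because (4) gives $\ell_T/(2\mu)=\rho_G/(1-\rho_G)^2$. ∎

## B. Competitive Bounds

This appendix proves Theorem 3.4. Let $x$ be the trajectory of LPC, and let $R:=J(x)-J(x^*)$.

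For $1\le t\le H+1$, let $y^t$ be the configuration that equals $x$ before time $t$ and is optimal on all sites with time at least $t$. Then $y^1=x^*$ and $y^{H+1}=x$. For $i=(t,v)$ with $1\le t\le H$, define
$$e_i:=C_1\sum_{j\in B_i}\rho(i,j)\,\|y^t_j-\theta_j\|.$$
We write $e$ for the vector of all these numbers and $e_t$ for its slice at time $t$.

Both $p^i$ and $y^t$ are optimal on $I_i$, and they agree at time $t-1$. Apply (3) at $q=i$ and at the neighbors of $i$ in $W_i$. Moving $q$ across one edge multiplies each $\rho(q,j)$ by at most $1/\rho_T$ or $1/\rho_S$, according to the type of the edge. Thus
$$\|x_i-y_i^t\|\le e_i,\qquad\|p^i_j-y^t_j\|\le\begin{cases}e_i/\rho_T,&j=(t+1,v),\\ e_i/\rho_S,&j=(t,u)\sim i.\end{cases}\tag{9}$$

### Step 1. Bound the excess cost by squared errors

Fix $t$, and let $z$ be $y^t$ with its slice at time $t$ replaced by $x_t$. Then $z$ is feasible for the problem that defines $y^{t+1}$, so $J(y^{t+1})\le J(z)$. With $i$ ranging over the sites at time $t$,
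$$J(y^{t+1})-J(y^t)\le\sum_i\langle\nabla_iJ(z),\,x_i-y_i^t\rangle\le\sum_i\langle\nabla_iJ(z)-\nabla_iJ(p^i),\,x_i-y_i^t\rangle.$$
The first inequality is convexity of $J$. The second is (1) for the plan $p^i$, with $p_i^i=x_i$ and $a=y_i^t$.

The configurations $z$ and $p^i$ agree at $i=(t,v)$, so the gradients of the node cost cancel. They also agree at $(t-1,v)$. By (9), they differ by at most $e_i/\rho_T$ at $(t+1,v)$, and by at most $e_j+e_i/\rho_S$ at a spatial neighbor $j$. Hence
$$\|\nabla_iJ(z)-\nabla_iJ(p^i)\|\le\frac{\ell_T}{\rho_T}e_i+\ell_S\sum_{j=(t,u)\sim i}\Big(e_j+\frac{e_i}{\rho_S}\Big).$$
Multiply by $e_i$, sum over $i$, and use $e_ie_j\le(e_i^2+e_j^2)/2$. This gives
$$J(y^{t+1})-J(y^t)\le\Big(\frac{\ell_T}{\rho_T}+\Delta\ell_S+\frac{\Delta\ell_S}{\rho_S}\Big)\|e_t\|^2\le K\mu\|e_t\|^2.$$
The left side telescopes over $t$, so
$$R\le K\mu\|e\|^2.\tag{10}$$

### Step 2. Bound the errors

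The boundary $B_{(t,v)}$ is the union of $\{t,\dots,t+k-1\}\times\partial N_v^r$ and $\{t+k-1\}\times N_v^r$. Consider the two $\mathcal V\times\mathcal V$ matrices with entries
$$\mathbf 1\{d_{\mathcal G}(u,v)=r\}\qquad\text{and}\qquad\rho_S^{d_{\mathcal G}(u,v)}\,\mathbf 1\{d_{\mathcal G}(u,v)\le r\}.$$
They are symmetric and nonnegative, so their operator norms are bounded by their largest row sums. These are at most $h(r)$ and $C_3(r)$. It follows that
$$\|e_t\|\le\sum_{m=0}^{k-1}A_m\|y^t_{t+m}-\theta_{t+m}\|,\qquad A_m:=C_1\rho_T^m\big(h(r)\rho_S^r+C_3(r)\mathbf 1\{m=k-1\}\big).$$
Theorem 3.2(b), applied to $y^t$ and $x^*$, gives
$$\|y^t_{t+m}-\theta_{t+m}\|\le\|x^*_{t+m}-\theta_{t+m}\|+\frac{\rho_G^{m+1}}{1-\rho_G}\|x_{t-1}-x^*_{t-1}\|.$$
We have $\sum_mA_m\le\beta$ and $\sum_mA_m\rho_G^{m+1}/(1-\rho_G)\le\alpha$. The triangle inequality for the Euclidean norm over $t$ now yields
$$\|e\|\le\beta\|x^*-\theta\|+\alpha\|x-x^*\|.\tag{11}$$

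### Step 3. Combine the two bounds

Each $\theta_i$ minimizes the $\mu$-strongly convex function $f_i$ on $D_i$, and all costs are nonnegative. Likewise, $x^*$ minimizes the $\mu$-strongly convex function $J$ on the feasible set. Therefore
$$\frac\mu2\|x^*-\theta\|^2\le J(x^*),\qquad\frac\mu2\|x-x^*\|^2\le R.\tag{12}$$
Together, (10), (11) and (12) give
$$\sqrt R\le\sqrt{2K}\,\Big(\beta\sqrt{J(x^*)}+\alpha\sqrt R\Big).$$
The hypothesis says that $\sqrt{2K}\,\alpha\le1/2$. Hence $R\le8K\beta^2J(x^*)$, which proves Theorem 3.4. ∎

## C. Other Decay Rates

Nothing above depends on this appendix. It checks that the argument covers the remaining rates allowed in [L22].

### C.1. The refined rates

For $b_1,b_2>0$, Theorem 3.3 of [L22] uses
$$\tilde a:=\sum_{\gamma\ge0}\frac{h(\gamma)}{(1+b_1)^\gamma}\ge1,\qquad\rho_T=\frac{4\tilde a\ell_T}\mu\le\frac12,\qquad\rho_S=(1+b_1+b_2)\gamma_S<1.$$
These rates satisfy the condition in (5), since $\rho_G\le\ell_T/(2\mu)$.

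Put $\varepsilon:=1/(4\tilde a)$ and $\rho_S':=\min\{1,\gamma_S/(1-\varepsilon)\}$. Then $2\ell_T\phi(\rho_T)\le\varepsilon\mu/2$ and $\Delta\ell_S\phi(\rho_S')\le(1-\varepsilon)\mu$. So Theorem 3.2(a) applies to $(\rho_T,\rho_S')$ with $\sigma=\varepsilon/2$.

Every distance $d$ that occurs in $\mathcal G$ satisfies $(1-\varepsilon)^d\ge\frac34(1+b_1)^{-d}$. This is clear if $1-\varepsilon\ge(1+b_1)^{-1}$. Otherwise, since $h(\gamma)\ge1$ for $\gamma\le d$,
$$\tilde a\ge\sum_{\gamma<d}(1-\varepsilon)^\gamma=4\tilde a\big(1-(1-\varepsilon)^d\big),$$
so $(1-\varepsilon)^d\ge\frac34$. In both cases $(\rho_S')^d\le\frac43\rho_S^d$. The local perturbation bound therefore holds at the rates $(\rho_T,\rho_S)$, with $C_1=\frac43\sqrt{2\tilde aK_0}$.

### C.2. Rates below $\rho_G$ or $\gamma_S$

Suppose a special instance satisfies Definition 3.1 with rates so small that (5) does not apply. Theorem 3.4 still holds, but $K$ may be large. The bound of [L22] can then be obtained without $K$, by finishing as they do and using their assumption that node costs are $\ell_f$-smooth.

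The difference $y^{t+1}-y^t$ vanishes before time $t$. By (9) and Theorem 3.2(b), its slice at time $\tau\ge t$ has norm at most $\rho_G^{\tau-t}\|e_t\|/(1-\rho_G)$. Summing over $t$ and using the triangle inequality gives $\|x-x^*\|\le\|e\|/(1-\rho_G)^2$.

Assume $\alpha\le(1-\rho_G)^2/2$, which again has the form of their hypothesis. Then (11) gives
$$\|x-x^*\|\le\frac{2\beta}{(1-\rho_G)^2}\|x^*-\theta\|.$$
The function $J$ is nonnegative and $L$-smooth with $L:=\ell_f+2\ell_T+\Delta\ell_S$, so $\|\nabla J\|^2\le2LJ$. Smoothness then gives $\sqrt{J(x)}\le\sqrt{J(x^*)}+\sqrt{L/2}\,\|x-x^*\|$. By (12), the competitive ratio is at most
$$\Big(1+\frac{2\beta\sqrt{L/\mu}}{(1-\rho_G)^2}\Big)^2=1+O\big(h(r)^2\rho_S^r\big)+O\big(C_3(r)^2\rho_T^{k-1}\big),$$
which is the bound in Appendix E.3 of [L22].
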